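# Subspace Embeddings for Arbitrary Norms with Applications

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We characterize the norms that have oblivious subspace embeddings, in every range of target dimensions. Suppose a random map, linear or not, embeds each fixed $d$-dimensional subspace of an $n$-dimensional normed space $X$ into a normed space $Y$ with distortion $D$, where $d$ exceeds an absolute constant. We show that all of $X$ then embeds linearly into an $\ell_1$-sum of copies of the same $Y$, with distortion $D(1+O(\log n)/d)$. Conversely, any embedding into such a sum yields a linear oblivious subspace embedding into $\mathrm{poly}(d)$ copies of $Y$. For norms of nontrivial type and large $d$, both directions lose only a factor $1+\varepsilon$. In general the converse loses a factor $\tilde O(d)$, and for long $\ell_1$-sums of any norm this loss is necessary. As applications we prove nearly tight lower bounds for the nuclear norm and the planar earthmover distance. We also construct a norm that is not equivalent to a Euclidean norm, yet satisfies the oblivious Johnson-Lindenstrauss lemma with distortion $1+\varepsilon$.

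**Categories and Subject Descriptors:** F.2.1 [Analysis of Algorithms and Problem Complexity]: Numerical Algorithms and Problems

**General Terms:** Theory

**Keywords:** dimension reduction, earthmover distance, nuclear norm, oblivious embeddings

## 1. INTRODUCTION

A Gaussian matrix with $O(d/\varepsilon^2)$ rows preserves all Euclidean lengths in a fixed $d$-dimensional subspace up to a factor $1+\varepsilon$. Two features make this fact central to numerical linear algebra [20]. The matrix is *oblivious*, so it can be drawn before the data are seen. Its target is a *normed space*, so a convex problem stays convex after it is sketched.

Indyk [8] asked which other norms have an analogue of the Johnson-Lindenstrauss (JL) lemma. Sohler and Woodruff [21] found one for subspaces of $\ell_1$: a Cauchy matrix with $O(d\log d)$ rows has distortion $O(d\log d)$. Constructions followed for $\ell_p$ [16, 25], Orlicz norms [3] and symmetric norms [22]. For linear maps from $\ell_1^n$ to $\ell_1^r$ with $n$ large, Wang and Woodruff [24] proved that distortion $\Omega(d/\log^2 r)$ is necessary. Li, Woodruff and Yasuda [14] achieved distortion $1+\varepsilon$ with exponentially many rows. These works treat one family of norms at a time.

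The closest general result is due to Andoni, Krauthgamer and Razenshteyn [2]. They show that an $n$-dimensional norm with an $s$-bit sketch of approximation $D$ embeds into $\ell_{1-\varepsilon}$ with distortion $O(sD/\varepsilon)$, and into $\ell_1$ with distortion $O(sD\log n)$. This characterizes sketches of constant size. The size multiplies the distortion, however, so the theorem cannot determine the trade-off between the two.

This leaves a basic question. Given an arbitrary norm and a distortion $D$, how many dimensions does an oblivious subspace embedding need, and what does a best one look like?

### 1.1 Our Contributions

Let $\ell_1(Y)$ be the space of finitely supported sequences $(y_i)$ in $Y$, with norm $\sum_i\|y_i\|$. Let $c(X,Y)$ be the infimum of the distortions of linear maps from $X$ into $\ell_1(Y)$. This quantity involves neither randomness nor subspaces. Write $n=\dim X$ and $r=\dim Y$.

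**A characterization for all norms.** If $X$ has an oblivious subspace embedding into $Y$ with distortion $D$, possibly a non-linear one, then
$$c(X,Y)\le D\,(1+O(K_1(X)/d))$$
(Theorem 5). The constant $K_1(X)$ is always $O(\log n)$. It is $O(1)$ for norms of nontrivial type, such as the $\ell_p$, Schatten-$p$ and cascaded norms with fixed exponents in $(1,\infty)$.

In the other direction, $X$ always has a linear oblivious embedding into $\tilde O(d)$ copies of $Y$ with distortion $\tilde O(d)\,c(X,Y)$. The case $Y=\mathbb R$ is the theorem of [21], so their construction, applied to blocks, is universal. Under nontrivial type the distortion improves to $(1+\varepsilon)c(X,Y)$. For every such norm this determines the optimal target dimension, up to a factor independent of $n$ and a $1+\varepsilon$ change in distortion (Corollary 11).

**The factor $d$.** Suppose that for a single value of $d$ some embedding has distortion below a small multiple of $d/\log r$. Then nearly the same distortion is achievable for subspaces of every dimension, with polynomially many rows (Corollary 13). On the other hand, a long $\ell_1$-sum of copies of any $X$ requires distortion $\Omega(d/\log r)\cdot c(X,Y)$ (Theorem 14).

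**Nuclear norm and earthmover distance.** For the nuclear norm on $m\times m$ matrices, distortion $D$ requires $\tilde\Omega(m^2/D^4)$ dimensions, whatever the map and the target norm. Li and Woodruff [13] obtained this trade-off for maps $x\mapsto RxS$ into Schatten norms.

For the earthmover norm on a $\Delta\times\Delta$ grid, the distortion is $\Omega(d\log\Delta/\log^2(r\log\Delta))$ when $d,r\le\Delta^{1/1000}$. Thus a quadtree followed by a Cauchy matrix is nearly optimal, and constant distortion requires $2^{\Omega(\sqrt{\log\Delta})}$ dimensions. The result of [2] for this norm says only that size and approximation cannot both be constant.

**A non-Euclidean JL lemma.** Johnson and Naor [10] found a non-Hilbertian space in which $N$ points can be mapped to $O(\log N)$ dimensions with constant distortion, by a map that depends on the points. We give a space in which the map is oblivious and the distortion is $1+\varepsilon$ (Theorem 18).

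Our results concern dimension and distortion, not running time. The lower bounds do not cover sketches with non-convex estimators such as medians.

### 1.2 Roadmap

Section 2 fixes notation and collects tools. Section 3 turns oblivious embeddings into embeddings into $\ell_1(Y)$, and Section 4 goes back. Section 5 studies the factor $d$. Section 6 treats the nuclear and earthmover norms, and Section 7 the non-Euclidean JL lemma.

## 2. PRELIMINARIES

All spaces are real, and finite-dimensional except in Section 7. The letters $c,C$ denote positive absolute constants that may change from line to line. The $\sigma_i$ are independent random signs, and $\mathbf E[W;\mathcal E]$ means $\mathbf E[W1_{\mathcal E}]$. We write $\ell_1^s(Y)$ for the $\ell_1$-sum of $s$ copies of $Y$.

**DEFINITION 1 (OBLIVIOUS EMBEDDING).** *A $(d,D)$-embedding of $X$ into $Y$ is a random map $f:X\to Y$, jointly measurable in the randomness and the point, with the following property. For each subspace $L$ of dimension at most $d$, with probability at least $2/3$,*
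$$\|x-y\|\le\|f(x)-f(y)\|\le D\|x-y\|\qquad\text{for all }x,y\in L.$$

When $D$ is understood, we say that a linear map $A$ *fails* at $x$ if $\|Ax\|\notin[\|x\|,D\|x\|]$.

We use the following standard facts; see [12] for the probabilistic ones.

* **(F1)** By John's theorem, independent symmetric vectors in an $r$-dimensional space satisfy $\mathbf E\|\sum\xi_i\|\le(r\sum\mathbf E\|\xi_i\|^2)^{1/2}$.
* **(F2)** For any seminorm $N$ and index $j$, the inequality $N(\sum\sigma_ix_i)\ge N(x_j)$ holds with probability at least $1/2$, and also in expectation.
* **(F3)** Every $d$-dimensional space has an Auerbach basis: unit vectors $e_l$ with $\max|a_l|\le\|\sum a_le_l\|$. For $\gamma\le 1$, its unit sphere has a $\gamma$-net of size at most $(3/\gamma)^d$.

For $1\le q<2$ put
$$H_q(r)=\sum_{j\le r}j^{-1/q},\qquad C_q=2+\sqrt{2/(2-q)}.$$
The next quantity is a form of the stable type constant [15, 19].

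**DEFINITION 2 (STABLE TYPE).** *Let $\mu$ be a finitely supported distribution on the unit sphere of $X$, and let $v_i\sim\mu$ be independent. Put*
$$S_{q,m}(\mu)=\sum_{i\le m}\sigma_i\,i^{-1/q}v_i,\qquad K_q(X)=\sup_{\mu,m}\mathbf E\|S_{q,m}(\mu)\|.$$

The expectation is at least $1$ and is nondecreasing in $m$. By the contraction principle, $K_1\le K_q$, and a renorming of distortion $\Lambda$ changes $K_q$ by a factor of at most $\Lambda$. Applying (F1) to the terms with $i>n$ gives $K_q(X)\le C_qH_q(n)$, so $K_1(X)=O(\log 2n)$.

The space $X$ has *type $p$* with constant $T$ if $\mathbf E\|\sum\sigma_ix_i\|\le T(\sum\|x_i\|^p)^{1/p}$ for all $x_i$. The type is *nontrivial* if $p>1$. In that case $K_q(X)=O_{p,q}(T)$ for every $q<p$.

**LEMMA 3 (HEAVY-TAILED SUMS).** *Let $\xi_i$ be finitely many independent symmetric vectors in an $r$-dimensional space. For all $u,\lambda>0$,*
$$\mathbf E\min\Big\{\Big\|\sum\xi_i\Big\|,\lambda\Big\}\le\sum\mathbf E\big[\min\{\|\xi_i\|,\lambda\};\|\xi_i\|>u\big]+\Big(r\sum\mathbf E\big[\|\xi_i\|^2;\|\xi_i\|\le u\big]\Big)^{1/2}.\tag{1}$$
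*Suppose also that $\sum\Pr[\|\xi_i\|>t]\le t^{-q}$ for all $t>0$. Then for $\lambda\ge1$ the left side is at most $C_qH_q(r)+\ln\lambda$, and $\Pr[\|\sum\xi_i\|\ge4C_qH_q(r)]\le1/2$.*

PROOF. For (1), use subadditivity of $\min\{\cdot,\lambda\}$ on the large terms and (F1) on the small ones.

Now take $u=r^{-1/q}$. The first term on the right is at most $u^{1-q}+\int_u^\lambda t^{-q}dt\le2H_q(r)+\ln\lambda$. The second is at most $\sqrt{2/(2-q)}\,r^{1-1/q}$, and $r^{1-1/q}\le H_q(r)$. The last claim is Markov's inequality with $\lambda=4C_qH_q(r)$. □

The following result is needed only for the nuclear norm.

**THEOREM 4.** (Talagrand [23]) *Let $T$ be a bounded set of symmetric matrices and $g$ a standard Gaussian vector. Let $\mathcal N(T,\alpha)$ be the number of Frobenius balls of radius $\alpha$ needed to cover $T$. Then $\alpha(\log\mathcal N(T,\alpha))^{1/4}\le C\,\mathbf E\sup_{B\in T}|g^TBg|$ for all $\alpha>0$.*

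## 3. FROM OBLIVIOUS EMBEDDINGS TO L1-SUMS

**THEOREM 5 (UNIVERSALITY).** *If $X$ has a $(d,D)$-embedding into $Y$ with $d\ge300$, then*
$$c(X,Y)\le D\left(1+\frac{200\,K_1(X)}{d}\right).$$

We would like to average $\|f(x)\|$ over the randomness. There are two obstacles: $f$ is not linear, and it may be arbitrarily large when it fails.

We remove the first by differentiation. Although $f$ need not be continuous anywhere, its directional derivatives respect linear relations wherever they exist, outside a null set. This is the idea behind Stepanov's theorem on approximate differentiability [6, §3.1].

**LEMMA 6 (LINEARIZATION).** *Suppose $X$ has a $(d,D)$-embedding into $Y$ with $d\ge2$. For every finitely supported distribution $\mu$ on $X$, some linear $A:X\to Y$ fails with $\mu$-probability at most $1/d$.*

PROOF. Let $V$ be the support of $\mu$. For each minimal linearly dependent subset of $V$, fix a nontrivial relation $\sum a_iv_i=0$. Let $\Theta$ be the countable set of numbers $a/k$, where $k\in\mathbb N$ and $a$ is $1$ or a coefficient of a fixed relation. Define
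$$\partial_vf(z)=\lim_{t\to0,\ t\in\Theta}\frac{f(z+tv)-f(z)}t$$
wherever the limit exists. Since $\Theta$ is countable, existence of the limit is a measurable event.

Fix $f$ and one of the relations. Let $E$ be the set of $z$ where all its derivatives $\partial_{v_i}f(z)$ exist. Put $w_i=\sum_{j<i}a_jv_j$ and $g_{i,k}(z)=k(f(z+a_iv_i/k)-f(z))$. By telescoping,
$$\sum_i g_{i,k}(z+w_i/k)=0.$$
As $k\to\infty$, the functions $1_Eg_{i,k}$ converge pointwise to $1_Ea_i\partial_{v_i}f$. Translation is continuous for local convergence in Lebesgue measure. Hence the translates of $1_Eg_{i,k}$ by $w_i/k$ converge locally in measure to the same limit, and the translates of $1_E$ converge to $1_E$. It follows that $\sum a_i\partial_{v_i}f=0$ almost everywhere on $E$.

The minimal relations within any subset of $V$ span all relations within that subset. So for almost every $z$, the partial map $v\mapsto\partial_vf(z)$ on $V$ extends to a linear map $A_{f,z}:X\to Y$.

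Now let $z$ be a nondegenerate Gaussian vector independent of $f$. Let $G$ be the set of $v\in V$ for which $\partial_vf(z)$ exists and has norm in $[\|v\|,D\|v\|]$. Take $v_1,\dots,v_{d-1}\in V$, with span $L$, and condition on the coset $z+L$. This coset lies in a subspace of dimension at most $d$, so $f$ satisfies the inequalities of Definition 1 on it with probability at least $2/3$. In that event, Rademacher's theorem shows that $v_1,\dots,v_{d-1}\in G$ for almost every $z$ in the coset.

Drawing the $v_i$ independently from $\mu$ gives $\mathbf E\,\mu(G)^{d-1}\ge2/3$. Since $(1-1/d)^{d-1}\le1/2$, we have $\mu(G)\ge1-1/d$ with positive probability. Take $A=A_{f,z}$ for such an outcome. □

Our lower bounds use the embedding only through the conclusion of Lemma 6. They therefore also apply to random linear maps that preserve each fixed *vector* with probability $1-1/d$.

We turn to the second obstacle. The next lemma says that a linear map which rarely fails cannot fail by much, because one huge image would spoil many random sums. The argument follows the factorization theory of Nikishin and Maurey [15, 18]. What we need from it is that the failure probability survives as a factor in the bound.

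**LEMMA 7 (FAILURES ARE SMALL).** *Let $S=S_{q,m}(\mu)$ and $K=\mathbf E\|S\|$. Suppose a linear map $A$ fails with probability at most $\delta\le1/100$ at $v\sim\mu$, and also at $S$. Put $W=(\|Av\|/(6KD))^q$. Then*
$$\mathbf E\big[\min\{W,m\};\ \|Av\|>D\big]\le6\delta.$$

PROOF. Let $B_i$ be the event $i^{-1/q}\|Av_i\|>6KD$. Then $\Pr[B_i]=\Pr[W>i]\le\delta$. Put $\beta_l=\sum_{i\le l}\Pr[B_i]$. Fix $i\le l\le m$ and condition on $B_i$.

* By (F2), $\|AS\|>6KD$ with probability at least $1/2$.
* The sum without its $i$th term is independent of $B_i$ and has expected norm at most $K$. As $K\ge1$, we have $\|S\|>6K$ with probability at most $1/5$.
* Some other $B_j$ with $j\le l$ occurs with probability at most $\beta_l$.

So with conditional probability at least $0.3-\beta_l$, the map fails at $S$ and $B_i$ is the only one of $B_1,\dots,B_l$ to occur. These events are disjoint for different $i$, and therefore $\beta_l(0.3-\beta_l)\le\delta$.

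This excludes $\beta_l\in[0.1,0.2]$. The sequence $\beta_l$ starts at $0$ and has increments at most $0.01$, so $\beta_m<0.1$, and then $\beta_m\le5\delta$. Finally, $\min\{W,m\}\le1+\#\{i\le m:W>i\}$, so the expectation is at most $\delta+\beta_m$. □

**LEMMA 8 (ONE GOOD MAP).** *Assume the hypothesis of Theorem 5 and put $\delta=3/d$. Let $S=S_{q,m}(\mu)$ with $m\ge n^4$, and let $K=\mathbf E\|S\|$. There is a linear $A:X\to Y$ with $\|A\|\le n^2D$ that fails with probability at most $\delta$ at each of $v\sim\mu$ and $S$, and satisfies*
$$\mathbf E\big[\|Av\|^q;\ \|Av\|>D\big]\le6\delta(6KD)^q.$$

PROOF. Let $e_1,\dots,e_n$ be an Auerbach basis of $X$. Apply Lemma 6 to the equal mixture of the laws of $v$, $S$ and $\sum\sigma_le_l$. The resulting map fails with probability at most $\delta$ on each.

By (F2), some choice of signs has $\max_l\|Ae_l\|\le\|A\sum\sigma_le_l\|\le nD$. Thus $\|A\|\le n^2D$, and the truncation at $m$ in Lemma 7 has no effect. □

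PROOF OF THEOREM 5. For $\|A\|\le n^2D$ and a unit vector $v$, define
$$\psi(A,v)=(1-\|Av\|)_++\frac{(\|Av\|-D)_+}{6K_1(X)D}.$$
By Lemma 8 with $q=1$, every finitely supported $\mu$ admits such an $A$ with $\mathbf E_\mu\psi(A,v)\le7\delta$.

These maps form a compact set, and $\psi$ is uniformly Lipschitz in $v$. Apply the minimax theorem on a sufficiently fine finite net of the sphere. We obtain finitely many maps $A_j$ and probabilities $w_j$ with $\sum_jw_j\psi(A_j,v)\le8\delta$ for all unit $v$. Hence
$$1-8\delta\le\sum_j\|w_jA_jv\|\le D(1+48\delta K_1(X)).$$
The map $x\mapsto(w_jA_jx)_j$ has the claimed distortion. □

## 4. FROM L1-SUMS TO LINEAR OBLIVIOUS EMBEDDINGS

Fix $\Lambda>c(X,Y)$. After a renorming of distortion at most $\Lambda$, we may regard $X$ as a subspace of some $\ell_1^M(Y)$ and write $x=(x_1,\dots,x_M)$. The first construction follows the proof in [21], with Lemma 3 in place of 1-stability.

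**THEOREM 9 (BLOCK CAUCHY EMBEDDING).** *For every $d$, the space $X$ has a linear $(d,O(\Lambda d\log 2dr))$-embedding into $\ell_1^s(Y)$, where $s=O(d\log2dr)$.*

PROOF. Let $(Rx)_j=\sum_i\zeta_{ji}x_i$ for $j\le s$, with independent standard Cauchy variables $\zeta_{ji}$. Fix $L$ with an Auerbach basis $(e_l)$.

For a unit vector $x$ we have $\sum_i\Pr[\|\zeta_{ji}x_i\|>t]\le1/t$. Take $\lambda=(Csdr)^2$. By Lemma 3 and Markov's inequality, with probability at least $0.99$,
$$\sum_{j,l}\min\{\|(Re_l)_j\|,\lambda\}\le U,\qquad\text{where }U=O(sd\log2sdr)\text{ and }U<\lambda.$$
No term is then truncated. By (F3), $\|Rx\|\le U\|x\|$ on all of $L$.

For the lower bound, a unit vector $x$ has $\Pr[\|\zeta_{ji}x_i\|\ge1]\ge\|x_i\|/2$. So some term of row $j$ has norm at least $1$ with probability at least $1-e^{-1/2}$. By (F2), $\|(Rx)_j\|\ge1$ with probability at least $0.19$. A Chernoff bound gives $\|Rx\|\ge s/10$ except with probability $e^{-cs}$.

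For $s=\lceil Cd\log2dr\rceil$ with $C$ large, this holds with probability $0.99$ on a whole $s/(20U)$-net of the unit sphere of $L$. Together with the upper bound, it gives $\|Rx\|\ge(s/20)\|x\|$ on $L$. Rescale $R$. □

Under nontrivial type it suffices to sample blocks, with probabilities that depend on $X$ but not on $L$. They come from Maurey's change of density [15], whose short proof we include.

**THEOREM 10 (BLOCK SAMPLING).** *For $1<q<2$, $0<\varepsilon<1$ and every $d$, the space $X$ has a linear $(d,(1+\varepsilon)\Lambda)$-embedding into $\ell_1^s(Y)$, where*
$$s=\big\lceil(C\Lambda K_q(X)\,d^2/\varepsilon^3)^{q/(q-1)}\big\rceil.$$

PROOF. Let $K\le\Lambda K_q(X)$ be the stable type constant after the renorming. We claim that there are probabilities $\pi_i\ge1/(2M)$ such that
$$\sum_i\pi_i^{1-q}\|x_i\|^q\le(8K)^q\quad\text{for all unit }x\in X.\tag{2}$$
The left side is convex in $\pi$. By the minimax theorem, it suffices to achieve (2) on average over any finitely supported $\mu$.

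Let $a_i=(\mathbf E_\mu\|x_i\|^q)^{1/q}$ and $a=\sum a_i$. If $a_i>0$ and $m$ is large, then
$$\sum_{j\le m}\Pr_\mu\big[\|x_i\|^q\ge ja_i^q/2\big]=\mathbf E_\mu\big\lfloor2\|x_i\|^q/a_i^q\big\rfloor\ge1.$$
So with probability at least $1-1/e$, some term of $S_{q,m}(\mu)$ has $i$th block of norm at least $a_i/2$. By (F2), the $i$th block of the sum has expected norm at least $a_i/4$. Hence $a\le4K$. The choice $\pi_i=a_i/(2a)+1/(2M)$ makes the $\mu$-average in (2) at most $(2a)^{q-1}a$, which proves the claim.

Let $R$ draw $s$ independent indices $I\sim\pi$ and output the blocks $x_I/(s\pi_I)$. Then $\|Rx\|$ is an average of $s$ copies of $W(x)=\|x_I\|/\pi_I$. For unit $x$, this variable has mean $1$ and $L_q$-norm at most $8K$.

Fix $L$ with an Auerbach basis $(e_l)$. The variable $F=\sum_lW(e_l)$ dominates $W$ on the unit ball of $L$. Put $\lambda=8Kd(100s)^{1/q}$. Then $\Pr[F>\lambda]\le1/(100s)$, so with probability $0.99$ all samples have $F\le\lambda$.

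For unit $x\in L$, the variable $W(x)1_{F\le\lambda}$ lies in $[0,\lambda]$. By Hölder's inequality its mean lies in $[1-\lambda/s,1]$. Our choice of $s$ gives $s/\lambda\ge Cd/\varepsilon^3$. A Chernoff bound and a union bound now give $\|Rx\|=1\pm\varepsilon/10$ on an $\varepsilon/20$-net of the unit sphere of $L$, with probability $0.98$. Since $\|Rx\|$ is a seminorm, it is $1\pm\varepsilon/4$ on the whole sphere. Rescale $R$. □

Let $r(X,d,D)$ be the least dimension of a normed space into which $X$ has a $(d,D)$-embedding. Let the *block dimension* $b(X,D)\le n$ be the least dimension of a space $Y$ with $c(X,Y)\le D$. Theorems 5, 9 and 10 combine as follows.

**COROLLARY 11 (CHARACTERIZATION).** *For every $X$, $D\ge1$ and $d\ge300$,*
$$b(X,CD\log2n)\le r(X,d,D),\qquad r(X,d,CDd\log2dn)\le Cd\log(2dn)\,b(X,D).$$
*If $K_q(X)\le K$ for some $q>1$, and $d\ge CK/\varepsilon$, then*
$$b(X,(1+\varepsilon)D)\le r(X,d,D),\qquad r(X,d,(1+\varepsilon)D)\le(CKDd^2/\varepsilon^3)^{q/(q-1)}\,b(X,D).$$
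*The upper bounds on $r$ are attained by linear maps.*

## 5. THE DEPENDENCE OF THE DISTORTION ON d

Theorem 10 avoids the factor $d$ by using type. We first show that no embedding can avoid it without type.

**THEOREM 12 (THRESHOLD).** *Let $1\le q<2$. If $X$ has a $(d,D)$-embedding into an $r$-dimensional space and $1000\,C_qDH_q(r)\le d^{1/q}$, then $K_q(X)\le14\,C_qDH_q(r)$.*

PROOF. Write $H=H_q(r)$. Take any $\mu$ and $m\ge n^4$, and let $S,K,A$ be as in Lemma 8. Then $a=(\mathbf E\|Av\|^q)^{1/q}$ satisfies $0<a\le D+108KDd^{-1/q}$. Consider three events.

* The terms $\xi_i$ of $AS/a$ satisfy $\sum_i\Pr[\|\xi_i\|>t]=\sum_i\Pr[\|Av\|^q>i(at)^q]\le t^{-q}$. By Lemma 3, $\|AS\|\le4C_qHa$ with probability at least $1/2$.
* The Efron-Stein inequality gives $\mathrm{Var}\|S\|\le2\sum i^{-2/q}\le2C_q^2$. So $\|S\|\ge K-3C_q$ with probability at least $7/9$.
* We have $\|AS\|\ge\|S\|$ with probability at least $0.99$.

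Some outcome lies in all three events. Therefore $K\le3C_q+4C_qHa\le7C_qDH+K/2$. □

**COROLLARY 13 (SELF-IMPROVEMENT).** *Let $0<\varepsilon<1$. Suppose $X$ has a $(d,D)$-embedding into $Y$ with $D\log2r\le c\varepsilon d$. Then for every $d'$ it has a linear $(d',(1+\varepsilon)D)$-embedding into $\ell_1^s(Y)$ with $s\le(2d')^\alpha$, where $\alpha$ depends only on $d$, $r$ and $\varepsilon$.*

PROOF. Choose $q\in(1,3/2]$ with $(rd)^{1-1/q}\le2$. Then $H_q(r)\le2H_1(r)$ and $d^{1/q}\ge d/2$, so Theorem 12 gives $K_1\le K_q=O(D\log2r)$. For small $c$, Theorem 5 yields $c(X,Y)<(1+\varepsilon/3)D$. Apply Theorem 10 with accuracy $\varepsilon/3$. □

For $\ell_1$-sums, the two factors $d$ and $c(X,Y)$ of Theorem 9 are needed simultaneously. The next theorem is a quantitative, vector-valued relative of a theorem of Kalton [11], which was applied to sketching in [2].

**THEOREM 14 (L1-SUMS).** *Let $d\ge300$ and $M\ge(ndrD)^{62}$. If $\ell_1^M(X)$ has a $(d,D)$-embedding into $Y$, then*
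$$D=\Omega\Big(\frac d{\log2r}\Big)\cdot c(X,Y).$$

PROOF. Let $\Lambda=CD\log(2r)/d$. We show that for any finitely supported $\mu,\nu$ on the unit sphere of $X$, some nonzero linear $B:X\to Y$ satisfies
$$\mathbf E_\mu\|Bv\|\le\Lambda\,\mathbf E_\nu\|Bw\|.\tag{3}$$
This suffices. Normalize $\|B\|=1$ and apply the minimax theorem to pairs $(v,w)$ from a fine net. We get a nonzero seminorm $\sum_j\|B_jx\|$ whose maximum on the net is at most $\Lambda$ times its minimum there. Hence $c(X,Y)\le2\Lambda$.

At the cost of a factor $2$, assume that $\mu$ gives mass at least $1/(2n)$ to each vector of an Auerbach basis. Let $P=2^J$ be the least power of two that is at least $(ndrD)^4$, so that $M\ge P^{15}$. Define $\tilde\mu$ and $\tilde\nu$ by placing a sample of $\mu$ or $\nu$ in a uniformly random block $I\in[M]$. Let $S'_t$ be a randomly signed sum of $t$ independent samples of $\tilde\nu$.

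Apply Lemma 6 to the equal mixture of three laws: $\tilde\mu$, the law of $S_{1,P^{10}}(\tilde\mu)$, and the law of $S'_t$ with $t$ uniform among the $J$ powers of two in $(P^6,P^7]$. We obtain a map $Az=\sum_iA_iz_i$ that fails with probability at most $\delta=3/d$ on each. Put $U=\|A_Iv\|$ and $W=\|A_Iw\|$, where $v\sim\mu$ and $w\sim\nu$. Let $\mathcal E$ be the event $P^2<\|A_I\|\le P^{10}$.

*Upper bound.* Since $H_1(P^{10})\le8J$, Lemma 7 gives
$$\mathbf E[\min\{U,P^{10}\};U>D]\le288\,\delta JD.$$
In particular $\mathbf E\min\{U,P^{10}\}\le4JD$. Given $I$, we have $U\ge\|A_I\|/n$ with probability at least $1/(2n)$. By Markov's inequality,
$$\Pr[\|A_I\|>\tau]\le8n^2JD/\tau\le P/\tau\qquad\text{for }0<\tau\le P^{10}.\tag{4}$$
Therefore $\mathbf E[U;\mathcal E]\le D/P+288\,\delta JD=O(JD/d)$.

*Lower bound.* For at least half of the values of $t$, the map fails at $S'_t$ with probability at most $2\delta$. Fix such a $t$. With probability $0.99$ the $t$ samples lie in distinct blocks, and then $\|S'_t\|=t$. Thus $\mathbf E\min\{\|AS'_t\|,t\}\ge0.9t$.

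Inequality (1) with $\lambda=t$ and $u=t/r$ now reads $0.9\le\alpha+\sqrt\beta$, where
$$\alpha=\mathbf E[\min\{W,t\};W>t/r],\qquad\beta=(r/t)\,\mathbf E[W^2;W\le t/r].$$
Put $\varphi_t(W)=\min\{t,W,rW^2/t\}$. Then $\mathbf E\varphi_t(W)=\alpha+\beta\ge1/4$. Outcomes with $\|A_I\|\le P^2$ contribute at most $rP^4/t\le1/P$. By (4), those with $\|A_I\|>P^{10}$ contribute at most $P^{-2}$. So $\mathbf E[\varphi_t(W);\mathcal E]\ge1/8$.

Summing over all powers of two gives $\sum_t\varphi_t(W)\le(\log_2r+5)W$. Hence $\mathbf E[W;\mathcal E]=\Omega(J/\log2r)$.

The event $\mathcal E$ depends only on $I$. Comparing the two bounds, some $B=A_i$ with $\|A_i\|>P^2$ satisfies (3). □

## 6. THE NUCLEAR NORM AND THE EARTHMOVER DISTANCE

An inequality between averages of $\|Ax\|$ that holds for every linear $A:X\to Y$ can be summed over the blocks of $\ell_1(Y)$. One such inequality therefore gives a lower bound for all oblivious embeddings.

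### 6.1 The nuclear norm

**THEOREM 15.** *Let $X$ be the space of $m\times m$ matrices with the nuclear norm. Every $r$-dimensional $Y$ has*
$$c(X,Y)=\Omega\big(\sqrt m\,/\,(r^{1/4}\sqrt{\log2r})\big).$$
*For each $k\le m$, some $Y$ of dimension $k^2$ has $c(X,Y)=O(\sqrt{m/k})$. Every $(d,D)$-embedding of $X$ with $d\ge300$ has target dimension $\Omega(m^2/(D^4\log^62m))$.*

PROOF. Let $g,h$ be independent standard Gaussian vectors and $G$ a standard Gaussian matrix. Fix a nonzero linear $A:X\to Y$ and put $a=\mathbf E\|A(gh^T)\|$.

Write $\|Ax\|=\sup_{B\in T}|\langle B,x\rangle|$, where $T$ lies in a space of matrices of dimension at most $r$. Since $\mathbf E|g^TBh|\ge c\|B\|_F$, the set $T$ has Frobenius radius $O(a)$. Apply Theorem 4 to the matrices $\begin{pmatrix}0&B\\B^T&0\end{pmatrix}$, and also use the volume bound. For $\alpha$ up to the radius of $T$, this gives
$$\log\mathcal N(T,\alpha)\le\min\{(Ca/\alpha)^4,\ r\log(Ca/\alpha)\}.$$
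Splitting Dudley's entropy integral [12] at $\alpha=ar^{-1/4}$ yields
$$\mathbf E\|AG\|\le Cr^{1/4}\sqrt{\log2r}\ \mathbf E\|A(gh^T)\|.$$
In $X$ we have $\mathbf E\|G\|=\Omega(m^{3/2})$ and $\mathbf E\|gh^T\|\le m$. Summing over blocks proves the first claim, and Theorem 5 gives the third.

For the second claim we use the two-sided sketch of [13]. Let $N(x)$ be the expected nuclear norm of $G_1xG_2^T$, where $G_1,G_2$ are independent $k\times m$ Gaussian matrices. This norm is orthogonally invariant, and $N(x)\le k\|x\|$ by the rank-one case. Averaging over permutations of the singular values gives $N(x)\ge(\|x\|/m)N(I)$, and $N(I)=\Omega(k^{3/2}\sqrt m)$. Approximate the expectation by a finite sum. □

### 6.2 The earthmover distance

Let $\Delta=2^J$. The space $\mathrm{EMD}_\Delta$ consists of the functions $x:[\Delta]^2\to\mathbb R$ with sum zero. Its norm is the maximum of $\sum_ax(a)g(a)$ over all $g$ that are 1-Lipschitz in the grid metric. It embeds into $\ell_1$ with distortion $O(\log\Delta)$ [4, 9], so [21] gives distortion $O(d\log d\log\Delta)$ with $O(d\log d)$ rows.

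**THEOREM 16.** *Let $d\ge300$ and $d,r\le\Delta^{1/1000}$. Every $(d,D)$-embedding of $\mathrm{EMD}_\Delta$ into an $r$-dimensional normed space has*
$$D=\Omega\left(\frac{d\log\Delta}{\log(2r)\,\log(r\log\Delta)}\right).$$

For embeddings into $\ell_1$ itself, Naor and Schechtman [17] proved the bound $\Omega(\sqrt{\log\Delta})$. Gartland, Ostrovskii, Rabani and Young [7] proved $\Omega(\log\Delta)$ using random measures on dyadic squares. We use test measures of that kind, together with a chain argument in the style of [5] that works for vector-valued functions.

**LEMMA 17.** *Every $r$-dimensional $Y$ has $c(\mathrm{EMD}_\Delta,Y)=\Omega(J/\log2rJ)$.*

PROOF. For a dyadic square $Q$ of side $s=2^j\ge2$, let $h_Q$ equal $1/s$ on its left half, $-1/s$ on its right half, and $0$ elsewhere. Let $x_j=\sum_Q\sigma_Qh_Q$, summed over the squares of side $2^j$.

Regard grid points as centers of unit cells. Let $g(a)$ be the sign of $x_j(a)$ times the distance from $a$ to the boundary of its half-square. This function is 1-Lipschitz, and it shows that $\|x_j\|=\Omega(\Delta^2)$.

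Every linear map into $Y$ has the form $Ax=\sum_ax(a)f(a)$. Let $V(R)$ be the sum of $\|f(a)-f(b)\|$ over the grid edges inside $R$, and let $V=V([\Delta]^2)$. We will prove
$$\sum_{j=1}^J\mathbf E\|Ax_j\|=O(V\log2rJ).\tag{5}$$
There are at most $2\Delta^2$ edges, and each corresponds to a unit vector. So summing (5) over blocks proves the lemma.

We need a Poincaré inequality. Let $R$ be a dyadic square of side $s$, possibly with one of its sixteen grandchildren removed. Then the average of $\|f(a)-f(b)\|$ over $a,b\in R$ is $O(V(R)/s)$. For a rectangle with both sides $\Theta(s)$, this holds because the L-shaped path between two random points uses each edge with probability $O(1/s)$. The other case follows by passing through adjacent grandchildren, since the remaining fifteen form a connected set.

Let $w(a)$ be the sum of $\|f(a)-f(b)\|$ over the neighbors $b$ of $a$, so that the total weight is $2V$. Given $Q$ of side $s=2^j$, form the chain $Q=Q_0\supset Q_1\supset\dots\supset Q_j$ by always taking the child of largest weight, with a fixed rule for ties. Put $B_l=Q_l\setminus Q_{l+1}$ for $l<j$, and $B_j=Q_j$.

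The Poincaré inequality applies to $R_l=B_l\cup B_{l+1}$ for $l<j$, and both parts occupy a constant fraction of $R_l$. Let $y$ be the mean of $f$ on $B_0$. Comparing successive means, the average of $\|f-y\|$ on $B_i$ is $O(\sum_{l\le\min\{i,j-1\}}2^lV(R_l)/s)$.

The set $B_i$ occupies at most a $4^{-i}$ fraction of $Q$. Also $V(R_l)\le w(R_l\setminus Q_j)$, because $Q_j$ is a single point. Consequently
$$\|Ah_Q\|\le\frac1s\sum_{a\in Q}\|f(a)-y\|\le C\sum_{l<j}2^{-l}w(Q_l\setminus Q_{l+1})\le Cw(Q).\tag{6}$$

Call $Q$ *heavy* if $w(Q)>2V/(rJ^2)$, and *light* otherwise. By (F1) and (6), the light squares of one level contribute $O(V/J)$ to (5).

For the heavy squares, fix a point $a$ and an integer $l$. We count the heavy $Q$ with $a\in Q_l\setminus Q_{l+1}$. The corresponding squares $Q_l$ are distinct dyadic ancestors of $a$. At most $l$ of them are light, since each lies $l$ levels below a heavy square. At each heavy one, the child containing $a$ has at most half the weight, which can happen at most $1+\log_2(rJ^2)$ times.

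By (6), the heavy squares therefore contribute at most $CV\sum_l2^{-l}(l+1+\log_2rJ^2)$ in total. This proves (5). □

PROOF OF THEOREM 16. We may assume $D\le dJ$. Let $\Delta'$ be the largest power of two that is at most $\Delta^{1/1000}$, and let $X=\mathrm{EMD}_{\Delta'}$. Then $ndrD\le\Delta^{7/1000}$, so Theorem 14 applies with $M=\lceil\Delta^{1/2}\rceil$.

Place $M$ copies of the small grid inside the large one, at mutual distance at least $2\Delta'$. Any 1-Lipschitz functions on the copies can be shifted to have absolute value at most $\Delta'$. They then combine into one 1-Lipschitz function, which extends to the whole grid. So $\mathrm{EMD}_\Delta$ contains $\ell_1^M(X)$ isometrically. Combine Theorem 14 with Lemma 17. □

## 7. A NON-EUCLIDEAN JOHNSON-LINDENSTRAUSS LEMMA

One might expect the full strength of the oblivious JL lemma to force the norm to be equivalent to a Euclidean one. It does not.

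**THEOREM 18.** *There is an infinite-dimensional normed space $X$, not isomorphic to an inner product space, with the following property. For every $\varepsilon\in(0,1/2)$ and $k\ge k_0(\varepsilon)$, there is a random linear map $R$ from $X$ into a fixed subspace of $X$ of dimension at most $2k$, such that for every $x$,*
$$\Pr\big[\|Rx\|=(1\pm\varepsilon)\|x\|\big]\ge1-e^{-c\varepsilon^2k}.$$

Up to an additive term depending on $\varepsilon$, a set of $N$ points thus needs $O(\varepsilon^{-2}\log N)$ dimensions. By a net argument, a $d$-dimensional subspace needs $O_\varepsilon(d)$.

PROOF. *The norm.* Build finite trees $T_1,T_2,\dots$, numbering their nodes $1,2,\dots$ consecutively in preorder. All leaves of $T_h$ have depth $h^2$, and an internal node numbered $v$ has $m_v=2^{2^v}$ children. For $v\in T_h$ put $\eta_v=2^{-v}/h$ and $1/p_v=1/2+\eta_v$. Internal nodes then satisfy $m_v^{\eta_v}=2^{1/h}$.

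Let $X$ consist of the finitely supported functions on the leaves. Set $\|x\|_v=|x(v)|$ at a leaf. At an internal node, let $\|x\|_v$ be the $\ell_{p_v}$-norm of the values at its children. Let $\|x\|$ be the $\ell_2$-norm of the values at the roots. All exponents are at most $2$, so the reverse Minkowski inequality gives
$$\|x+y\|^2\ge\|x\|^2+\|y\|^2\quad\text{for disjointly supported }x,y.\tag{7}$$

*It is not Euclidean.* Start from the unit vectors at the leaves and define $u_v=m_v^{-1/2}\sum_wu_w$, summed over the children $w$ of $v$. At the root of $T_h$, this vector has $\ell_2$-norm $1$ and $X$-norm $2^h$. The norm is invariant under sign changes, so the parallelogram law forces Euclidean distortion at least $2^h$, for every $h$.

*Cutting at $k$.* Suppose node $k$ lies in $T_h$. Let $x'$ be the restriction of $x$ to the leaves numbered at most $k$. Let $\mathcal F$ be the set of nodes $w>k$ that are roots or whose parent is numbered at most $k$. Put $B(x)^2=\|x'\|^2+\sum_{w\in\mathcal F}\|x\|_w^2$. We claim that
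$$B(x)\le\|x\|\le6^{1/h}B(x).\tag{8}$$
The left inequality follows from (7).

For the right one, consider an internal node $v$ on the path from the root of $T_h$ to $k$. Its children form at most three groups: the next internal node of the path, the children in $\mathcal F$, and the rest, which carry only coordinates of $x'$. Combining the three groups in $\ell_2$ instead of $\ell_{p_v}$ loses a factor of at most $3^{\eta_v}$. Along the path these factors multiply to at most $3^{1/h}$. Replacing $\ell_{p_v}$ by $\ell_2$ inside each $\mathcal F$-group loses a factor of at most $2^{1/h}$, and only once, since these groups are not nested. Finally, by (7), the squared norms of the pieces of $x'$ sum to at most $\|x'\|^2$. This proves (8).

*The map.* Exponents increase down each tree, and $L_{p'}$ embeds isometrically into $L_p$ for $p\le p'\le2$. Hence the space below $w$ embeds into a finite-dimensional $\ell_{p_w}$-space with distortion $1+\varepsilon$.

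Let $R_w$ be this embedding followed by a matrix with independent columns distributed as $\sqrt{\xi_w}\,g$. Here $g$ is standard Gaussian in $\mathbb R^k$, and $\xi_w>0$ is an independent stable variable with $\mathbf Ee^{-t\xi_w}=e^{-t^{p_w/2}}$. By stability, $R_wx$ is distributed as $(1\pm\varepsilon)\|x\|_w\sqrt{\xi_w}\,g$. Moreover,
$$\mathbf E(e^{-\xi_w}-e^{-1})^2=e^{-2^{p_w/2}}-e^{-2}=O(2^{-w}),$$
so $\sum_{w>k}\Pr[|\xi_w-1|>\varepsilon]=O(2^{-k}/\varepsilon^2)$.

Take the $R_w$ independent, and define
$$Rx=\Big(x',\ k^{-1/2}\sum_{w\in\mathcal F}R_wx\Big).$$
Place the last $k$ coordinates on one leaf in each of $k$ trees after $T_h$, where the norm is Euclidean.

For fixed $x$, conditionally on the stable variables, the second component is a spherical Gaussian vector. Except with probability $O(2^{-k}/\varepsilon^2)+2e^{-c\varepsilon^2k}$, its squared length is $(1\pm O(\varepsilon))\sum_{w\in\mathcal F}\|x\|_w^2$. In that case $\|Rx\|=(1\pm O(\varepsilon))B(x)$. Since $h\to\infty$ with $k$, the theorem follows from (8) after rescaling $\varepsilon$. □
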